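# Dimension-Free Bounds for the Weights of Optimal Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Dataset distillation by optimal quantization replaces a latent distribution by $K$ centroids, each weighted by the mass of its Voronoi cell. In practice these weights differ by up to two orders of magnitude, which has been read as evidence of clusters in the latent space. We ask how unequal the weights can be when there are no clusters. For every log-concave distribution in every dimension, we show that all weights of an optimal quantizer lie between $cK^{-3}$ and $C(\log K)/K$, with universal constants. Both orders are attained. The logarithm is not predicted by high-resolution quantization theory, and it disappears under sub-Gaussian tails. For the diffusion marginals of arbitrary bounded data, we show that all weights lie between $cK^{-1-2/d}$ and $C/K$, with constants depending only on the signal-to-noise ratio. These weights are therefore within a constant factor of uniform whenever $K\le e^d$.

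## 1 Introduction

Dataset distillation compresses a training set into a few synthetic examples. One scalable approach encodes the data, runs $k$-means in the latent space, and decodes the centroids with a diffusion model (Su et al., 2024). Tan & Slade (2025) identify the clustering step with optimal quantization. Their method, DDOQ, accordingly weights each decoded example by the mass of its cell.

### 1.1 Weights in dataset distillation

Tan & Slade report cluster counts that vary by as much as two orders of magnitude at $K=10$. They attribute this to strong clustering of the latent distribution, and they damp the weights by a square root so that light examples still contribute to training.

This interpretation needs a baseline: **how unequal can the weights of an optimal quantizer be if the distribution has no clusters?** We consider two models. The first is the class of log-concave distributions, all of whose marginals are unimodal. The second is the class of diffusion marginals studied by Tan & Slade, at bounded signal-to-noise ratio. Latent spaces have thousands of dimensions and $K$ is at most a few hundred, so the answer should not depend on the dimension $d$.

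### 1.2 Local behavior of optimal quantizers

For a fixed density $p$ and $K\to\infty$, the weight of a centroid $x$ is conjectured to be asymptotic to
$$K^{-1}p(x)^{2/(d+2)}\int p^{d/(d+2)}; \tag{1}$$
see Graf et al. (2012, Eq. 1.5). For log-concave $p$, this is at most $(1+2/d)^d/K\le e^2/K$, which suggests a universal upper bound $C/K$. We will show that no such bound holds.

The closest rigorous results are those of Graf et al. (2012), following Fort & Pagès (2002) and Gruber (2004). Under regularity assumptions, they show that cells meeting a fixed compact set have mass of order $1/K$ as $K\to\infty$. The constants depend on the distribution and the dimension, and cells in the tails are not covered. In data mining, the tendency of $k$-means to produce groups of similar size is called the uniform effect (Xiong et al., 2009). In statistics, the smallest weight enters risk bounds as a parameter (Klochkov et al., 2021). We know of no earlier bounds on all the weights that are uniform over either of our classes.

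Our contributions are the following.

1. Theorem 1 bounds every weight of a log-concave distribution between $cK^{-3}$ and $C(\log K)/K$, with no assumption on the dimension or the covariance.
2. Theorem 2 bounds every weight of a diffusion marginal between $cK^{-1-2/d}$ and $C/K$, assuming only that the data are bounded.
3. Theorem 3 shows that both log-concave bounds are sharp. A quarter of the total mass can lie in cells of weight of order $(\log K)/K$.

Section 2 collects the tools, Section 3 states the bounds, and Section 4 gives the extremal examples. The proofs are in the appendices.

## 2 Background

Throughout, $X$ has a density $\rho$ on $\mathbb R^d$ with finite second moment, and $K\ge2$. We use the same symbol for a density and its measure. The positive constants $c,C$ may change between occurrences and are universal unless stated otherwise.

### 2.1 Optimal quantization

**Definition 1** (Weights). The distortion of a finite set $\mathbf x$ is $\mathcal G(\mathbf x)=\mathbb E\min_{y\in\mathbf x}|X-y|^2$. An *optimal quantizer* $\mathbf x=\{x_1,\dots,x_K\}$ minimizes $\mathcal G$ among sets of at most $K$ points. Its *weights* are $w_i=\rho(V_i)$, where $V_i$ is the Voronoi cell of $x_i$.

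We write $\mathbb P_i,\mathbb E_i,\Sigma_i$ for probability, expectation and covariance conditional on $X\in V_i$. Optimal quantizers exist, have $K$ distinct points with positive weights, and satisfy the centroid condition $\mathbb E_iX=x_i$ (Graf & Luschgy, 2000, Section 4).

All our arguments estimate the value of one additional point,
$$\lambda=\sup_y\{\mathcal G(\mathbf x)-\mathcal G(\mathbf x\cup\{y\})\}>0 .$$
We also use the *margin*
$$\Delta_i(x)=\min_{j\ne i}|x-x_j|^2-|x-x_i|^2 .$$
It is a minimum of affine functions, hence concave, and $V_i=\{\Delta_i\ge0\}$. The next proposition is a variant of the micro–macro inequalities of Graf et al. (2012, Section 2), who also compare the insertion and deletion of a point.

**Proposition 1.** *For an optimal quantizer, all $i\neq j$ and all unit vectors $u$,*
$$\tfrac14w_i\big(\mathbb E_i|\langle X-x_i,u\rangle|\big)^2\ \le\ \lambda\ \le\ \int(\Delta_i)_+\,d\rho\ \le\ w_i|x_i-x_j|^2 .$$

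*Proof.* See Appendix A.1.

### 2.2 Log-concave measures

We use the following published results.

- **(L1)** Marginals of a log-concave law, and its normalized restrictions to convex sets, are log-concave. If $\rho$ is log-concave and $h$ is concave, then $t\mapsto\rho(h\ge t)$ is log-concave (Prékopa, 1973).
- **(L2)** Let $\xi$ be a real log-concave variable with mean $0$ and variance $1$. Then $\mathbb P(\xi\ge0)\ge1/e$ and $\mathbb P(|\xi|\ge t)\le e^{1-t}$. Its density is at most $1$ everywhere and at least $1/8$ at $0$ (Lovász & Vempala, 2007, Section 5). In particular, $\mathbb E|\xi|\ge1/4$.
- **(L3)** A log-concave density $f$ on $\mathbb R^k$ with covariance $\Sigma$ satisfies $c^k\le(\det\Sigma)^{1/2}\sup f\le C^k$. The lower bound holds because Gaussians maximize entropy. The upper bound is the slicing theorem of Klartag & Lehec (2025), combined with $\sup f\le e^kf(\text{mean})$ (Fradelizi, 1997).

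**Definition 2** (Tail class). Let $\alpha\in[1,2]$ and $\beta\ge1$. A log-concave law has *$(\alpha,\beta)$-tails* if every standardized one-dimensional marginal $\xi$ satisfies $\mathbb P(|\xi|\ge t)\le\exp(1-(t/\beta)^\alpha)$ for $t\ge0$.

Every log-concave law has $(1,1)$-tails. Gaussians with any covariance, and uniform laws on boxes, have $(2,\sqrt2)$-tails.

The next proposition is our main tool. In the spirit of Borell's lemma (Borell, 1974), it turns the growth of a cell under a large enlargement into a bound on the cost of deleting its centroid.

**Proposition 2.** *Let $\mathbf x$ be an optimal quantizer of $\rho$. For any log-concave probability measure $\pi$ with $\pi(V_i)>0$ and any $t>0$,*
$$\log\frac{\pi(\Delta_i\ge-t)}{\pi(V_i)}\cdot\int(\Delta_i)_+\,d\pi\le t\,\pi(V_i). \tag{2}$$
*If $\rho$ is itself log-concave, then for all $i$ and $r>0$,*
$$w_i\|\Sigma_i\|_{\rm op}\le64\lambda,\qquad \sum_{j:\,|x_j-x_i|\le r}w_j\le2w_i\exp(2r^2w_i/\lambda). \tag{3}$$

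*Proof.* See Appendix A.2.

### 2.3 Diffusion marginals

Let $\mu$ be a data distribution supported in the ball of radius $R$ about the origin. Let $\mu_T$ be its law at time $T>0$ under $dx=dW$ or under $dx=-\frac12x\,dt+dW$. Up to a dilation, which does not affect the weights, $\mu_T$ is a mixture of Gaussians $\mathcal N(z,I_d)$ with $|z|\le s$. The *signal-to-noise ratio* $s$ equals $R/\sqrt T$ in the first case and $R/\sqrt{e^T-1}$ in the second. Such a mixture need not be log-concave.

## 3 Dimension-Free Bounds for the Weights

**Theorem 1.** *There are universal constants $c,C>0$ such that every optimal $K$-point quantizer of a log-concave density on $\mathbb R^d$ satisfies*
$$\frac{c}{K^3}\le w_i\le\frac{C\log K}{K},\qquad i=1,\dots,K.$$
*If the density has $(\alpha,\beta)$-tails, then $w_i\le C\beta^2(\log K)^{2/\alpha-1}/K$. In particular, $w_i\le C/K$ for all nondegenerate Gaussians and all uniform laws on boxes.*

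The proof is in Appendix B. Splitting the heaviest cell bounds $\lambda$ from below in terms of the largest weight. To bound $\lambda$ from above, we find many light centroids in one small ball and apply (3). The main difficulty is to do this for an arbitrary covariance spectrum.

**Theorem 2.** *There are constants $c,C>0$, depending only on the signal-to-noise ratio $s$, such that every optimal $K$-point quantizer of $\mu_T$ satisfies*
$$cK^{-1-2/d}\le w_i\le C/K,\qquad i=1,\dots,K.$$
*In particular, if $K\le e^d$, the ratio of any two weights is bounded in terms of $s$ alone.*

The proof, in Appendix C, applies (2) to each Gaussian component separately.

**Remark 1.** These two proofs use optimality only through the centroid condition and Proposition 1. The theorems therefore hold for every set of $K$ centroids with positive weights that cannot be improved by relocating a single point.

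### 3.1 Consequences for dataset distillation

The convergence result of Tan & Slade (2025, Corollary 1) concerns the law $\nu_\delta^{(K)}$ obtained by running the reverse diffusion from the quantizer down to time $\delta$. A distilled dataset contains only one decoded sample $Y_i$ per centroid. The resulting sampling error is governed by the effective size $K_{\rm eff}=(\sum_iw_i^2)^{-1}$.

**Corollary 1.** *If the centroids are decoded independently and $\|f\|\le B$ everywhere, then*
$$\mathbb E\Big\|\sum_iw_if(Y_i)-\mathbb E_{\nu_\delta^{(K)}}[f]\Big\|^2\le\frac{B^2}{K_{\rm eff}}.$$
*In every dimension, $K_{\rm eff}\ge c(s)K$ for diffusion marginals, and $K_{\rm eff}\ge cK/\log K$ for log-concave latent distributions.*

*Proof.* The variances of independent terms add, and $\sum_iw_i^2\le\max_iw_i$. ∎

## 4 Extremal Examples

**Theorem 3.** *The following statements hold for every optimal $K$-point quantizer of the given law.*

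1. *For the exponential law on $[0,\infty)$, $\min_iw_i\le32e^2/(K-1)^3$.*
2. *For the standard Gaussian on $\mathbb R^d$, $\min_iw_i\le CK^{-1-2/d}\log K$.*
3. *For every sufficiently large $K$, there is a product of Laplace laws on $\mathbb R^{K^2}$ for which the cells of weight at least $c(\log K)/K$ have total mass at least $1/4$. In particular, $K_{\rm eff}\le CK/\log K$.*

The proof is in Appendix D. Both general bounds of Theorem 1 are thus sharp, as is the bound on $K_{\rm eff}$ for log-concave laws. The lower bound of Theorem 2 is sharp up to a logarithm.

### 4.1 Light cells

The optimal quantizer of the exponential law can be computed from the centroid condition. The lengths of its bounded cells, numbered from the right, satisfy
$$\frac{h_1}{1-e^{-h_1}}=2,\qquad\frac{h_{n+1}}{1-e^{-h_{n+1}}}=2-\frac{h_n}{e^{h_n}-1}.$$

**Table 1:** Rounded weights of the exponential law at $K=10$.

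| $i$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| $w_i$ | .258 | .210 | .166 | .127 | .094 | .065 | .042 | .024 | .011 | .0027 |

The extreme weights differ by a factor of about $94$. A spread of two orders of magnitude at $K=10$ therefore does not by itself imply that there are clusters.

### 4.2 Heavy cells

The third example has about $K/\log K$ Laplace coordinates of scale $1$, and many more of a slightly smaller scale. Optimality forces a constant share of the mass onto centroids near the axes of the first group. A new centroid on an unused axis of the second group gains at least a constant times $(\log K)/K$. Hence two centroids share an axis of the first group only if both carry mass of that order.

## 5 Conclusion

Over all log-concave distributions in all dimensions, the smallest possible weight has order $K^{-3}$ and the largest has order $(\log K)/K$. The second order exceeds the high-resolution prediction (1). For diffusion marginals at bounded signal-to-noise ratio, all weights are comparable whenever $K\le e^d$.

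The results concern quantizers of the population distribution. Mini-batch $k$-means on a finite sample need not satisfy the condition of Remark 1. We have also not tracked the constants, so the bounds do not yet provide a numerical test for clustering at $K=10$. Two questions remain open: whether the exponential law exactly minimizes the smallest weight for each $K$, and whether $\log K$ in Theorem 1 can be replaced by $\log(d+1)$.

## A Auxiliary Results

### A.1 Proof of Proposition 1

Let $\xi=\langle X-x_i,u\rangle$ and $a=\mathbb E_i\xi_+=\frac12\mathbb E_i|\xi|$. Inserting $x_i+au$ gains at least $w_i\mathbb E_i(2a\xi-a^2)_+\ge w_ia^2$. This is the first inequality.

Deleting $x_i$ costs exactly $\int(\Delta_i)_+d\rho$. Inserting $y$ gains $\mathbb E(\operatorname{dist}(X,\mathbf x)^2-|X-y|^2)_+$, and this gain can only increase if $x_i$ is deleted first. Replacing $x_i$ by $y$ cannot lower the distortion, which gives the second inequality.

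Finally, $\int(\Delta_i)_+d\rho\le w_i\mathbb E_i(|X-x_j|^2-|X-x_i|^2)=w_i|x_i-x_j|^2$ by the centroid condition. ∎

### A.2 Proof of Proposition 2

By (L1), $F(a)=\pi(\Delta_i\ge a)$ is log-concave. Put $\kappa=t^{-1}\log(F(-t)/F(0))\ge0$. Then $F(a)\le F(0)e^{-\kappa a}$ for $a\ge0$. Hence $\kappa\int_0^\infty F\le F(0)$, which is (2).

The first part of (3) follows from Proposition 1 and (L2), applied to the conditional law on $V_i$. For the second, let $j\ne i$ and $|x_j-x_i|\le r$. On $V_j$, the function $-\Delta_i(x)=|x-x_i|^2-|x-x_j|^2$ is nonnegative, with conditional mean $|x_i-x_j|^2\le r^2$. By Markov's inequality, $\{\Delta_i\ge-2r^2\}$ contains at least half the mass of $V_j$. It also contains $V_i$. Now apply (2) with $\pi=\rho$ and $t=2r^2$, and use $\int(\Delta_i)_+d\rho\ge\lambda$. ∎

### A.3 Two tail estimates

Suppose that $\mathbb P(Y\ge t)\le Be^{-t}$ for all real $t$. Using $Y\le t_0+(Y-t_0)_+$ with $t_0=\log(B/\mathbb P(E))$, we obtain for every event $E$ of positive probability
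$$\mathbb E[Y\mid E]\le1+\log(B/\mathbb P(E)). \tag{4}$$

**Lemma 1.** *Let $Z\in\mathbb R^k$ be log-concave with mean zero, identity covariance and $(\alpha,\beta)$-tails. Its density satisfies*
$$f(z)\le C^k\exp\big(-|z|/2-(|z|/2\beta)^\alpha\big).$$

*Proof.* Let $M=\sup f\le C^k$, and write $z=|z|u$ with $|u|=1$. Log-concavity gives
$$f\big((z+y)/2\big)\ge\sqrt{f(z)f(y)}\ge\sqrt{f(z)/M}\,f(y).$$
Integrating over $\{y:\langle y,u\rangle\ge0\}$ and using (L2) yields
$$2^k\,\mathbb P(\langle Z,u\rangle\ge|z|/2)\ge e^{-1}\sqrt{f(z)/M}.$$
Square this inequality. Bound one copy of the probability by (L2) and the other by Definition 2. ∎

## B Proof of Theorem 1

Since every log-concave law has $(1,1)$-tails, it suffices to treat $(\alpha,\beta)$-tails. Put $\Lambda=\beta^2(\log eK)^{2/\alpha-1}\ge1$.

Translate and rotate so that $X$ is centered with uncorrelated coordinates, whose standard deviations are $\sigma_1\ge\dots\ge\sigma_d$. Then rescale so that
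$$\max_{1\le k\le d}\sigma_1\cdots\sigma_k=K. \tag{5}$$
In the language of rate–distortion theory, this sets the reverse water-filling level at rate $\log K$ equal to $1$.

**Step 1.** (*The heaviest cell.*) Let $w_i=w_{\max}\ge1/K$, and let $k$ attain the maximum in (5). By (L3), the density of $(X_1,\dots,X_k)$ is at most $C^k/K$. Under $\mathbb P_i$ it is therefore at most $C^k$. The lower bound in (L3) then gives $\|\Sigma_i\|_{\rm op}\ge c$. By (3),
$$\lambda\ge cw_{\max}\ge c/K. \tag{6}$$

**Step 2.** (*The lower bound.*) Let $w=w_i$ be the smallest weight, and put $\ell=2+\log(1/w)$. By (4) and (L2), for every $j$ and $u$, the quantity $|\langle x_j,u\rangle|$ is at most $\ell$ times the standard deviation of $\langle X,u\rangle$. Proposition 1 and (6) give
$$c/K\le\lambda\le4w\sigma_1^2\ell^2. \tag{7}$$
Since $\sigma_1\le K$ and $\ell^2\le Cw^{-1/4}$, we get $w\ge cK^{-4}$ and $\ell\le C\log K$. This settles the lower bound for bounded $K$. If $\sigma_1\le K^{3/4}$, then (7) gives $w\ge cK^{-5/2}/\log^2K\geq cK^{-3}$.

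Assume now that $K$ is large and $\sigma_1>K^{3/4}$. Write $X/\sigma_1=(\xi,Y)$ and $x_j/\sigma_1=(a_j,y_j)$ in $\mathbb R\times\mathbb R^{d-1}$. By (5), $\operatorname{Cov}Y\preceq K^{-1}I$, so $|y_j|\le\ell/\sqrt K\le1$. By (L2), the event
$$E=\{|\langle Y,y_j\rangle|\le1\text{ for all }j\}$$
fails with probability at most $Ke^{1-K/\ell}\le w$.

We claim that $|a_j-a_i|\le60$ for some $j\ne i$. Suppose not. On $E\cap\{|\xi-a_i|\le20\}$ we then have $\Delta_i(X)/\sigma_1^2\ge40^2-20^2-5>0$. Consequently,
$$\mathbb P(|\xi-a_i|\le20)\le2w\le2/K.$$
By reflection, assume $a_i\ge0$. There are two cases.

- If $a_i\le20$, the left side is at least $\mathbb P(0\le\xi\le20)\ge e^{-1}-e^{-19}$. This is impossible for large $K$.
- If $a_i>20$, put $F(a)=\mathbb P(\xi\ge a)$. Applying (L2) on $V_i$ gives $F(a_i)\ge w/e$, so $F(a_i-20)\le(1+2e)F(a_i)$. But $\log F$ is concave with slope at most $-1/8$ at $0$, so $F(a_i-20)\ge e^{5/2}F(a_i)$. This contradicts $e^{5/2}>1+2e$.

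The claim and Proposition 1 give $c/K\le\lambda\le Cw\sigma_1^2\le CwK^2$. Thus $w\ge cK^{-3}$.

**Step 3.** (*A family of comparable light cells.*) By (6), it remains to prove $\lambda\le C\Lambda/K$.

At least $K/2$ weights are at most $2/K$, and $\sum_{p\ge1}1/(4p^2)<1/2$. Hence there is an integer $p\ge1$ such that, now writing $w=2^{1-p}/K$, the family
$$\mathcal F=\{i:w<w_i\le2w\}$$
has size $N\ge K/(4p^2)$. Step 2 gives $2^p\le CK^2$, so $p\le3\log K+C$.

Set $g=\lambda/w$ and $b=(\varepsilon g/\Lambda)^{1/2}\le\sqrt g$, where $\varepsilon\in(0,1)$ is a universal constant chosen in Step 5. It suffices to show $b^2\le C2^p$, so we may assume $b>e$. Define
$$n=\#\{j:\sigma_j\ge\sqrt g\},\qquad k=\#\{j:\sigma_j\ge b\},\qquad H=\log K-\sum_{j\le n}\log\frac{\sigma_j}{\sqrt g}.$$
By (5), $H\ge\sum_{j\le k}\log\min(\sigma_j,\sqrt g)$. Therefore
$$n\le k\le k\log b\le H\le\log K. \tag{8}$$

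**Step 4.** (*The coordinates of small variance.*) For $i\in\mathcal F$, let $v_i$ be the projection of $x_i$ onto the coordinates $j>k$. We show that
$$|v_i|^2\le C_1\varepsilon g(H+p), \tag{9}$$
where $C_1\ge1$ does not depend on $\varepsilon$.

Assume $v_i\ne0$, and let $\xi$ be $\langle X,v_i\rangle$ divided by its standard deviation. Then $t:=\mathbb E_i\xi\ge|v_i|/b$. By (3), $\|\Sigma_i\|_{\rm op}\le64g$. By (L2) and Markov's inequality, the event
$$\{\xi\ge t\}\cap\Big\{\sum_{j\le n}(X_j-x_{i,j})^2\le640ng\Big\}$$
has $\mathbb P_i$-probability at least $1/e-1/10>1/4$.

The vector $(X_1/\sigma_1,\dots,X_n/\sigma_n,\xi)$ satisfies the assumptions of Lemma 1. On the event above, its first $n$ coordinates lie in an ellipsoid of volume at most $C^n\prod_{j\le n}(\sqrt g/\sigma_j)=C^ne^H/K$. Integrating the bound of Lemma 1 gives
$$\frac w4\le C^{n+1}\,\frac{e^H}{K}\,\exp\big(-(t/2\beta)^\alpha\big).$$
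With (8), this yields $(t/2\beta)^\alpha\le C(H+p)$. Since $H+p\le C\log eK$, we obtain $t^2\le C\Lambda(H+p)$. Now (9) follows from $|v_i|\le bt$.

**Step 5.** (*Many centroids in one ball.*) The union of the cells in $\mathcal F$ has mass between $Nw$ and $2Nw$, and $Nw\ge2^{-1-p}/p^2$. Applying (4) to $|X_j|/\sigma_j$ on this union gives
$$\frac1N\sum_{i\in\mathcal F}\frac{|x_{i,j}|}{\sigma_j}\le Cp\qquad\text{for every }j.$$
Thus at least $N/2$ of these centroids have their first $k$ coordinates in $P=\{z\in\mathbb R^k:\sum_j|z_j|/\sigma_j\le Cpk\}$.

Tile $\mathbb R^k$ by boxes with sides $\min(\sigma_j,\sqrt g)$. Every box meeting $P$ lies in $\{\sum_j|z_j|/\sigma_j\le(Cp+1)k\}$, which has volume at most $(Cp)^k\prod_{j\le k}\sigma_j$ after enlarging $C$. So at most $(Cp)^kKe^{-H}$ boxes meet $P$. (When $k=0$ there is a single box.) Some box therefore contains the projections of
$$M\ge\frac{e^H}{8p^2(Cp)^k}$$
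centroids of $\mathcal F$. By (9), their pairwise squared distances are at most $r^2=kg+4C_1\varepsilon g(H+p)$.

Applying (3) at one of these centroids gives $M\le4\exp(4r^2/g)$. Choose $\varepsilon=1/(128C_1)$. The two bounds on $M$ give $H\le(k+2)\log(Cp)+(H+p)/8$, and hence
$$H\le2(k+2)\log(Cp)+p/7. \tag{10}$$

If $k\ge1$, then (8) and (10) give $\log b\le6\log(Cp)+p/7$. Since $2/7<\log2$, this implies $b^2\le C2^p$, as required.

If $k=0$, then $H=\log K$. As $p\le3\log K+C$, inequality (10) forces $K\le C$. In that case (7) gives $\lambda\le C$, so again $\lambda\le C\Lambda/K$. ∎

## C Proof of Theorem 2

Write $\rho=\int\gamma_z\,\pi(dz)$, where $\gamma_z=\mathcal N(z,I_d)$ and $\pi$ is supported in $\{|z|\le s\}$. In this appendix, constants may depend on $s$.

**Step 1.** (*The heaviest cell.*) Let $w_i=w_{\max}$. The density $\rho$ is at most $(2\pi)^{-d/2}$, so a ball of radius $r\sqrt d$ has mass at most $(\sqrt e\,r)^d$. For $r=w_i^{1/d}/4$, this is at most $w_i/2$. Hence $\mathbb E_i|X-x_i|\ge\sqrt d\,w_i^{1/d}/8$.

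Averaging over unit vectors produces a $u$ with $\mathbb E_i|\langle X-x_i,u\rangle|\ge cw_i^{1/d}$. By Proposition 1,
$$\lambda\ge cw_{\max}^{1+2/d}\ge cK^{-1-2/d}. \tag{11}$$

**Step 2.** (*The lightest cell.*) Let $w_i=w_{\min}$ and $\ell=\log(1/w_{\min})\ge\log K$. We show that
$$\lambda\le Cw_{\min}. \tag{12}$$
Jensen's inequality gives $w_je^{\langle x_j,v\rangle}\le\mathbb Ee^{\langle X,v\rangle}\le e^{s|v|+|v|^2/2}$ for all $v$. Thus $|x_j|\le s+\sqrt{2\ell}$ for all $j$. If $\ell\le8s^2+3$, then (12) follows from the last inequality of Proposition 1.

Otherwise, fix $z$ with $|z|\le s$. By a Gaussian union bound, $\max_j|\langle x,x_j\rangle|\le C\ell$ with $\gamma_z$-probability at least $1/2$. Hence $\gamma_z(\Delta_i\ge-C\ell)\ge1/2$. On the other hand, convexity of $a\mapsto1/a$ gives
$$\int\frac{\gamma_z^2}{\rho}\le\int e^{|z-z'|^2}\pi(dz')\le e^{4s^2}.$$
By Cauchy–Schwarz, $\gamma_z(V_i)\le e^{2s^2-\ell/2}$.

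Apply (2) to $\gamma_z$ with $t=C\ell$. The logarithm in (2) is at least $\ell/4$, so $\int(\Delta_i)_+d\gamma_z\le C\gamma_z(V_i)$. Integrating in $z$ and using Proposition 1 proves (12). With (11), this gives the lower bound of the theorem.

**Step 3.** (*A cell that is cheap to delete.*) Let $M=\mathbb Ee^{2|X|^2/5}\le5^{d/2}e^{2s^2}$. By Jensen's inequality, $\sum_jw_je^{2|x_j|^2/5}\le M$. Some index $i$ therefore satisfies
$$w_i\big(1+e^{2|x_i|^2/5}/M\big)\le2/K. \tag{13}$$

Fix $z$ with $|z|\le s$. Since $V_i$ is convex and contains $x_i$, the function $t\mapsto\gamma_z(x_i+t(V_i-x_i))$ is nondecreasing. Differentiating at $t=1$ gives
$$\int_{V_i}\big(d-\langle x-x_i,x-z\rangle\big)\,d\gamma_z\ge0.$$
We have $2\langle x-x_i,x-z\rangle\ge|x-z|^2-|x_i-z|^2$. So under $\gamma_z$ conditioned on $V_i$, the mean of $|x-z|^2$ is at most $2d+|x_i-z|^2$. Also $\rho(x)\ge\gamma_z(x)e^{-2s|x-z|-2s^2}$. Integrating this over $V_i$ and using Jensen's inequality yields
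$$\gamma_z(V_i)\le C^de^{2s|x_i|}w_i.$$

The set $\{\Delta_i\ge-r^2d\}$ contains the cube $x_i+[-r,r]^d$. For $r\le1$, symmetry of the cube about $x_i$ shows that its $\gamma_z$-mass is at least $e^{-|x_i-z|^2/2}(cr)^d$. Writing $\theta=w_ie^{3|x_i|^2/5}$, we conclude that for some $c_1=c_1(s)>0$,
$$\frac{\gamma_z(\Delta_i\ge-r^2d)}{\gamma_z(V_i)}\ge\frac{(c_1r)^d}{\theta}\qquad(0<r\le1).$$

Take $r=e\theta^{1/d}/c_1$. If $r\le1$, this ratio is at least $e^d$, and integrating (2) in $z$ gives $\lambda\le r^2w_i$. If $r>1$, then (12) gives $\lambda\le Cr^2w_i$. In both cases, (13) implies
$$\lambda\le Cw_i^{1+2/d}\Big(\frac{2M}{Kw_i}\Big)^{3/d}\le Cw_i^{1-1/d}K^{-3/d}\le CK^{-1-2/d}. \tag{14}$$
Comparing with (11) gives $w_{\max}\le C/K$. ∎

## D Proof of Theorem 3

### D.1 The exponential law

Order the centroids as $0<x_1<\dots<x_K$. By Proposition 1, $\lambda\le w_i(x_i-x_{i-1})^2$ for $i\ge2$. Hölder's inequality gives
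$$(K-1)\lambda^{1/3}\le\Big(\sum_{i\ge2}w_ie^{x_i/2}\Big)^{1/3}\Big(\sum_{i\ge2}(x_i-x_{i-1})e^{-x_i/4}\Big)^{2/3}.$$
The first sum is at most $\mathbb Ee^{X/2}=2$, and the second is at most $\int_0^\infty e^{-x/4}dx=4$. So $\lambda\le32/(K-1)^3$.

The conditional law on the last cell is a shifted exponential, so $\mathbb E_K|X-x_K|=2/e$. Proposition 1 gives $w_K\le e^2\lambda$. ∎

### D.2 The Gaussian law

Let $x_i$ be a centroid with the largest first coordinate, and call this coordinate $a$. Theorem 2 gives $|a|\le\sqrt{2\log(1/w_i)}\le C\sqrt{\log K}$.

We have $V_i+te_1\subset V_i$ for $t\ge0$. So under $\mathbb P_i$, the density of $X_1$ is $e^{-x^2/2}$ times a nondecreasing function. Let $\sigma$ be its standard deviation. By (L2), this density is at least $1/(8\sigma)$ at $a$, and hence at least $e^{-2}/(8\sigma)$ on $[a,a+1/(1+|a|)]$. It follows that $\sigma\ge c/(1+|a|)$.

Now (3) and (14) give $w_i\le64\lambda/\sigma^2\le CK^{-1-2/d}\log K$. ∎

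### D.3 Products of Laplace laws

Let $A>0$ be a universal constant chosen in Step 2, and take $K$ large in terms of $A$. Put
$$L=\log K,\qquad m=\lfloor K/L\rfloor,\qquad\ell=\log m,\qquad\tau=(\ell-A)/L,\qquad d=K^2.$$
Then $L-\ell=O(\log L)$ and $4/5\le\tau<1$. Let $\xi_1,\dots,\xi_d$ be independent with density $\frac12e^{-|x|}$. Define $X_j=\xi_j$ for $j\le m$ and $X_j=\tau\xi_j$ for $j>m$.

**Step 1.** (*Large centroids lie near an axis.*) Fix a cell $i$ and let $y=\mathbb E_i\xi$. Choose $j$ maximizing $|y_j|$, and put $y'=y-y_je_j$. We claim that
$$|y|+\tfrac14|y'|\le\log(1/w_i)+C_0, \tag{15}$$
with $C_0>0$ independent of $A$. We may assume $y\ne0$. Recall that $\mathbb Ee^{\langle u,\xi\rangle}=\prod_l(1-u_l^2)^{-1}$, which is at most $C$ when $\|u\|_\infty\le0.9$ and $|u|\le3/2$.

If $|y_j|\le0.6|y|$, take $u=\frac32y/|y|$. Markov's inequality and (4) give $\frac32|y|\le\log(1/w_i)+C$, which implies (15).

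Otherwise take $u=\operatorname{sign}(y_j)e_j+\frac34y'/|y'|$, omitting the second term if $y'=0$. Conditioning on the coordinates other than $j$ shows that $\mathbb P(\langle u,\xi\rangle\ge t)\le Ce^{-t}$. By (4), $|y_j|+\frac34|y'|\le\log(1/w_i)+C$. In this case $|y|-|y_j|=|y'|^2/(|y|+|y_j|)\le|y'|/2$, and (15) follows.

**Step 2.** (*Half of the mass is assigned near $2m$ points.*) Let $\eta_i=\log^+(1/(Kw_i))$, and let $I$ be the index of the cell containing $X$. Then $\mathbb P(\eta_I>t)\le e^{-t}$ for $t\ge0$. Call cell $i$ *long* if
$$|x_i|>\ell-A+C_0+\eta_i.$$

If the index $j$ of Step 1 exceeds $m$, then (15) gives
$$|x_i|\le\tau|y|+(1-\tau)|y'|\le\tau\big(|y|+\tfrac14|y'|\big)\le\ell-A+C_0+\eta_i.$$
So a long cell has $j\le m$ and $x_{i,j}=y_j$. Since $|y|\ge|x_i|$, inequality (15) also gives $|y'|\le4(L-\ell+A)$ for a long cell. For large $K$, a long cell therefore satisfies
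$$|x_i|\le|y|\le|y_j|+|y'|^2/|y|\le|x_{i,j}|+1. \tag{16}$$

Let $Q=\max_{j\le m}|X_j|$. This is the maximum of $m$ independent standard exponentials, so $\mathbb EQ\ge\ell$ and $\mathbb P(Q>\ell+t)\le e^{-t}$. Put $Z=|x_I|-\ell$. On a long cell $i$, inequality (16) gives $Z\le1+\mathbb E_i(Q-\ell)_+$. On any other cell, $Z\le C_0+\eta_i$. Thus $\mathbb EZ_+^2\le C$, with $C$ independent of $A$.

Compare $\mathbf x$ with the set $\mathbf v=\{\pm\ell e_j:j\le m\}$, which has $2m\le K$ points. The centroid condition and optimality give
$$\mathbb E|x_I|^2=\mathbb E|X|^2-\mathcal G(\mathbf x)\ge\mathbb E|X|^2-\mathcal G(\mathbf v)=2\ell\,\mathbb EQ-\ell^2\ge\ell^2.$$
Hence $\mathbb E[Z(2\ell+Z)]\ge0$. As $Z\ge-\ell$, this gives $\ell\,\mathbb EZ_-\le2\ell\,\mathbb EZ_++\mathbb EZ_+^2$.

It follows that $\mathbb E(|Z|+\eta_I)$ is bounded independently of $A$. By Markov's inequality, there is $C_1$, independent of $A$, such that the cells with
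$$\big||x_i|-\ell\big|+\eta_i\le C_1$$
have total mass at least $1/2$. Call these cells *typical*.

Set $A=C_0+C_1+1$, so that every typical cell is long. For a typical cell, (16) gives $||x_{i,j}|-\ell|\le C_1+1$, and (15) gives $|y'|\le4\log(1/(mw_i))+C$. We can therefore assign to it a point $v(i)\in\mathbf v$ with
$$|x_i-v(i)|\le C\Big(1+\log^+\frac1{mw_i}\Big). \tag{17}$$

**Step 3.** (*The value of an unused axis.*) Theorem 1 and (15) give $|x_i|\le CL$ for all $i$, so $\sum_i|x_i|^2\le CKL^2<d-m$. Hence there is a coordinate $j>m$ with $|x_{i,j}|\le1$ for all $i$. The function
$$S(x)=|x|^2-\min_i|x-x_i|^2=\max_i\big(2\langle x,x_i\rangle-|x_i|^2\big)$$
is $2$-Lipschitz in this coordinate. On $V_i$ it is affine, with conditional mean $|x_i|^2$. Put $t=\ell+C_1+3$. Applying (L2) on each typical cell gives
$$\mathbb P\big(S(X)\le(t-3)^2,\ |X_j|\le3\big)\ge\frac1{2e}-e^{-3}>\frac1{10}.$$

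Let $X'$ be $X$ with its $j$-th coordinate resampled independently, so that $X'\sim\rho$. Since $t/\tau=L+O(1)$, we have $\mathbb P(t\le X_j'\le t+1)\ge c/K$. When both events occur,
$$S(X')\le(t-3)^2+2(t+4)=t^2-4t+17,\qquad|X'|^2-|X'-te_j|^2\ge t^2.$$
Inserting $te_j$ thus lowers the squared error by at least $4t-17\ge\ell$, with probability at least $c/K$. Therefore
$$\lambda\ge c\ell/K\ge c/m. \tag{18}$$

**Step 4.** (*Counting light cells.*) Suppose that two typical cells are assigned the same point of $\mathbf v$, and let $w$ be the smaller of their weights. Proposition 1, (17) and (18) give
$$c\le mw\Big(1+\log^+\frac1{mw}\Big)^2.$$
Hence $mw\ge c_2$ for a universal constant $c_2\in(0,1/8]$.

Each of the $2m$ points of $\mathbf v$ is thus assigned at most one typical cell of weight below $c_2/m$. These cells have total mass at most $2c_2\le1/4$. The remaining typical cells have total mass at least $1/4$, and each has weight at least $c_2/m\ge c_2(\log K)/K$. In particular, $\sum_iw_i^2\ge c_2(\log K)/(4K)$. ∎
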